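\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\IMM}{\mathsf{IMM}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Illusion of State Extends Exactly to\\ Solvable State-Space Models}
\author{Claude}
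\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models (SSMs) with constant or diagonal transition matrices can be simulated in $\TC^0$, which rules out hard state tracking unless $\TC^0=\NC^1$ \citep{merrill2024}. \emph{For which transition matrices does this simulation exist?} We give a complete answer in fixed dimension and exact arithmetic. Call a set of rational matrices \emph{solvable} if, for every subspace, the products that map it onto itself generate a solvable group on it. We prove that every SSM with solvable transitions is in $\mathsf{DLOGTIME}$-uniform $\TC^0$, both at log precision and in exact arithmetic. The set of transitions may be infinite, and its members may be dense, singular and non-commuting, with no common invariant subspace. Conversely, every non-solvable set supports a one-layer SSM whose exact evaluation is $\NC^1$-hard. For orthogonal transitions, even evaluation to constant accuracy is hard, under non-uniform reductions.
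\end{abstract}

\section{Introduction}

\citet{merrill2024} showed that the recurrence in S4 \citep{gu2022} and Mamba \citep{gu2023} can be evaluated by threshold circuits of constant depth. Their theorem places a log-precision linear SSM in $\mathsf L$-uniform $\TC^0$ when its transition matrices are constant, diagonal, or simultaneously diagonalizable. \citet{chen2024} improved the uniformity and precision for Mamba. For some richer transitions the conclusion is known to fail, unless $\TC^0=\NC^1$: permutation-diagonal models are $\NC^1$-complete, and diagonal-plus-low-rank models are $\mathsf{PNC}^1$-complete \citep{merrill2026}. Each of these results treats a particular parameterization. \emph{What property of the transition matrices decides whether an SSM stays in $\TC^0$?}

We show that the property is solvability, suitably defined for sets of matrices that need not be invertible (Definition~\ref{def:solvable}). Our main result, Theorem~\ref{thm:main}, is that every SSM with solvable transitions is in $\mathsf{DLOGTIME}$-uniform $\TC^0$. All three classes of \citet{merrill2024} consist of commuting matrices, and commuting matrices are the simplest case of the theorem. It also covers triangular transitions, arbitrarily coupled chains of planar rotations and reflections, permutation-diagonal blocks of size at most four, and any of these interleaved with arbitrary rank-one matrices. The circuits that multiply the transitions depend only on the dimension. They are given no description of the family.

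We then show that the hypothesis cannot be weakened. Exact multiplication is $\NC^1$-hard over every non-solvable family (Theorem~\ref{thm:hard}). For orthogonal families, hardness persists at log precision (Theorem~\ref{thm:orthogonal}). Our simulation also places all virtually solvable families in $\NC^1$, extending the bound of \citet{merrill2026} for permutation-diagonal models.

Solvability has appeared in related settings. It characterizes the finite monoids with easy word problems \citep{barrington1988}. \citet{konig2015}, building on \citet{waack1991}, proved that each finitely generated solvable linear \emph{group} has its word problem in uniform $\TC^0$, and this is the closest precedent for our upper bound. The transitions of an SSM, however, are computed from activations, so they need not come from a finitely generated group. They can also erase part of the state, in directions that depend on the input. Dealing with such erasure in constant depth is the main work of this paper.

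For SSMs, \citet{shakerinava2026} show that finite-precision diagonal models track only solvable groups. \citet{rochau2026} proves the same for triangularizable transitions and for real blocks of size two, assuming bounded states and continuous updates. These results need no complexity conjecture, but they concern finite group tasks and do not give a circuit simulation. Ours applies to every task and assumes neither boundedness nor continuity.

\section{Background}

We fix the architecture (\S\ref{sec:arch}) and its arithmetic (\S\ref{sec:datatype}), and then state the results from circuit complexity that we use (\S\ref{sec:circuits}).

\subsection{Architecture of State-Space Models}\label{sec:arch}

\begin{definition}[Generalized linear SSM layer; \citealp{merrill2024}]
On inputs $x_1,\dots,x_n\in\Q^k$, the layer computes states $h_i\in\Q^d$ and outputs $y_i\in\Q^k$ by
\[
h_0=0,\qquad h_i=A_ih_{i-1}+B_ix_i,\qquad y_i=C_ih_i+D_ix_i,
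\]
where $A_i,B_i,C_i,D_i$ are functions of $x_i$. Write $A_{(a,b]}=A_b\cdots A_{a+1}$, with $A_{(a,a]}=I$. The \emph{convolutional form} of the layer is
\begin{equation}\label{eq:conv}
h_i=\sum_{j=1}^i A_{(j,i]}B_jx_j .
\end{equation}
The \emph{transition family} of the layer is the set $\cA\subseteq\Q^{d\times d}$ of values that $A_i$ can take.
\end{definition}

An SSM is a stack of a fixed number of layers of fixed dimension. A layer may be replaced by several heads running in parallel. We assume throughout that the maps $x_i\mapsto A_i,B_i,C_i,D_i$ and all processing between layers are in $\TC^0$. This holds for the usual projections, normalizations and nonlinearities \citep{merrill2024,chiang2025}. Complex entries are handled by identifying $\Q(\sqrt{-1})^d$ with $\Q^{2d}$.

\subsection{Numeric Datatype}\label{sec:datatype}

A rational number is a pair of binary integers, not necessarily coprime. An \textbf{exact} SSM evaluates \eqref{eq:conv} without rounding, as in \citet{merrill2026}. Its recurrent and convolutional forms agree.

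A \textbf{rounded} SSM follows the convention of \citet[Appendix A]{merrill2024}: each iterated product and each iterated sum in \eqref{eq:conv} is defined as its exact value, rounded to the datatype. We allow any rounding map in $\TC^0$. This includes log-precision floats, which are rationals with polynomially many bits. We do not treat rounding the state after every recurrent step, which makes the update nonlinear.

\subsection{Tools from Circuit Complexity}\label{sec:circuits}

$\TC^0$ denotes the functions computed by threshold circuits of constant depth and polynomial size. $\NC^1$ denotes those computed by bounded fan-in circuits of logarithmic depth and polynomial size. Both classes are $\mathsf{DLOGTIME}$-uniform unless stated otherwise. Both are closed under composition and under polynomially many parallel calls, and $\TC^0\subseteq\NC^1$. Hardness refers to $\TC^0$ reductions that make a bounded number of parallel queries.

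\begin{fact}[\citealp{hesse2002}]\label{fact:arith}
The following are in $\TC^0$: iterated addition, iterated multiplication and division of integers; iterated multiplication of univariate integer polynomials; and the remainder of an integer polynomial modulo a monic one.
\end{fact}

By clearing denominators, the same holds over $\Q$. Linear algebra on rational matrices of bounded size is also in $\TC^0$, using minors and Cramer's rule. This includes computing ranks, bases of images and kernels, and a solution of a consistent linear system.

\begin{fact}[\citealp{barrington1989,barrington1990}]\label{fact:barrington}
Multiplying a sequence of elements of a fixed finite group is in $\NC^1$. It is in $\TC^0$ if the group is solvable, and is $\NC^1$-hard otherwise.
\end{fact}

\section{State Tracking on Subspaces}

Suppose the state lies in a subspace $V$, and a sequence of transitions maps $V$ onto itself. That sequence acts reversibly on the state, even if its matrices are singular. We measure a family by the groups that arise in this way.

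\subsection{Solvable Transition Families}

For $\cA\subseteq\Q^{d\times d}$, let $\langle\cA\rangle$ be the set of finite products of members of $\cA$, including $I$.

\begin{definition}[Solvable family]\label{def:solvable}
For a subspace $V\subseteq\Q^d$, let $G_V$ be the subgroup of $\GL(V)$ generated by
\[
\{\,s|_V : s\in\langle\cA\rangle,\ sV=V\,\}.
\]
The family $\cA$ is \emph{solvable} if every $G_V$ is solvable. It is \emph{virtually solvable} if every $G_V$ has a solvable subgroup of finite index.
\end{definition}

The groups $G_V$ are linear analogues of the holonomy groups of a finite automaton \citep{eilenberg1976}. Both properties pass to subfamilies.

Call a set of matrices \emph{triangularizable} if a single complex change of basis makes all of them upper triangular. Commuting sets are triangularizable. We need two classical results on linear groups.

\begin{fact}[Mal'cev, Platonov; see {\citealp[3.6 and 10.11]{wehrfritz1973}}]\label{fact:malcev}
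For each $r$ there is $f(r)$ such that every virtually solvable subgroup of $\GL_r(\CC)$ has a triangularizable normal subgroup of index at most $f(r)$.
\end{fact}

\begin{fact}[Zassenhaus; see {\citealp[Chapter 3]{wehrfritz1973}}]\label{fact:zassenhaus}
For each $r$ there is $e(r)$ such that, over every field $\mathbb F$, every solvable subgroup of $\GL_r(\mathbb F)$ has derived length at most $e(r)$.
\end{fact}

\subsection{Solvability of Common Parameterizations}

A matrix is \emph{permutation-diagonal} (PD; \citealp{terzic2025}) if each column has at most one nonzero entry. The following proposition is proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item A family of invertible matrices is solvable if and only if it generates a solvable group.
\item Every triangularizable family is solvable.
\item A solvable family remains solvable after adding all scalar multiples of its members and all matrices of rank at most one.
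\item Fix block sizes and a solvable family for each diagonal block. The block upper triangular matrices with diagonal blocks from these families, and arbitrary blocks above them, form a solvable family.
\item The real or complex $d\times d$ PD matrices form a virtually solvable family. It is solvable if and only if $d\le4$.
\end{enumerate}
\end{proposition}

\begin{example}
The diagonal matrices together with all rank-one matrices form a solvable family. It spans $\Q^{d\times d}$, so no change of basis gives it a nontrivial block triangular form.
\end{example}

\begin{example}\label{ex:delta}
DeltaNet \citep{yang2024} uses transitions $I-\beta vv^\top$ with $v$ a unit vector. Take $d=2$, $\beta=1/2$, and the two keys $(1,0)$ and $(1,1)/\sqrt2$. The resulting matrices are rational and invertible. The eigenlines of any positive power of the first are the two axes, and those of any positive power of the second are the two diagonals. No such powers share an eigenvector, so by Fact~\ref{fact:malcev} this family is not solvable.
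\end{example}

\section{Solvable SSMs Can be Simulated in $\TC^0$}

We first reduce the simulation to matrix multiplication. We then multiply triangularizable matrices, invertible solvable families, and finally all solvable families. Each stage calls the one before it.

\subsection{Conditions for Simulation}

Let $\IMM(\cA)$ be the problem of computing $A_n\cdots A_1$ exactly, given matrices in binary that are promised to lie in $\cA$. The first lemma is the counterpart of Lemma 4.1 of \citet{merrill2024}.

\begin{lemma}\label{lem:reduce}
If $\IMM(\cA)\in\TC^0$ for the transition family $\cA$ of each layer of an exact or rounded SSM, then the SSM is computable in $\TC^0$. The same holds with $\NC^1$ in place of $\TC^0$.
\end{lemma}

\begin{proof}
Compute all the $A_{(j,i]}$ in parallel. Then evaluate \eqref{eq:conv} and $y_i$ by Fact~\ref{fact:arith}, applying the rounding map wherever the model does. The SSM is a composition of a fixed number of such functions and of $\TC^0$ maps.
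\end{proof}

A \emph{multiplier} for a class of matrix sequences is a function that, on any sequence $M_1,\dots,M_n$, either returns all prefix products $M_i\cdots M_1$ or reports failure, and that never fails on the class. Prefix products are easy to check, so a multiplier may guess a small amount of information about its input.

\begin{lemma}\label{lem:hint}
Suppose a $\TC^0$ procedure takes $M_1,\dots,M_n$ and a \emph{hint} of $O(\log n)$ bits. Suppose that, for every sequence in some class, at least one hint makes it output all prefix products. Then the class has a multiplier in $\TC^0$. The same holds for $\NC^1$.
\end{lemma}

\begin{proof}
Run the procedure on all hints in parallel. An output $P_1,\dots,P_n$ is correct if and only if $P_i=M_iP_{i-1}$ for all $i$, where $P_0=I$. Return the first output that passes this test, and fail if there is none.
\end{proof}

\subsection{Triangularizable Products are in $\TC^0$}

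The triangularizing basis may be irrational and may depend on the input. We avoid computing it by splitting each matrix, over $\Q$, into a commuting part and a nilpotent part.

\begin{lemma}\label{lem:triangular}
For each $r$, the triangularizable sequences $t_1,\dots,t_n\in\Q^{r\times r}$ have a multiplier in $\TC^0$.
\end{lemma}

\begin{proof}
Let $R$ be the unital $\Q$-algebra generated by the $t_i$. In a triangularizing basis, the diagonal entries define algebra homomorphisms $\chi_1,\dots,\chi_r:R\to\CC$.

\medskip\noindent\textbf{The Hint.}
For each pair with $\chi_a\ne\chi_b$, choose some $t_i$ on which the two differ. Call the chosen matrices $t_{j_1},\dots,t_{j_m}$, where $m\le r^2$. For each such pair, $\sum_{l=1}^m(\chi_a-\chi_b)(t_{j_l})\,c^l$ is a nonzero polynomial in $c$ of degree at most $r^2$. Some integer $c\in[0,r^4]$ is a root of none of these polynomials. Then $z=\sum_l c^lt_{j_l}$ satisfies
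\begin{equation}\label{eq:separate}
\chi_a(z)=\chi_b(z)\ \Longrightarrow\ \chi_a=\chi_b .
\end{equation}
The hint is $(j_1,\dots,j_m,c)$. We compute $z$ and scale it to an integer matrix, which preserves \eqref{eq:separate}.

\medskip\noindent\textbf{Splitting the Matrices.}
For each $i$, consider the following rational linear system in the coefficients of a polynomial $\phi_i$ of degree less than $r$:
\[
\tr\big((t_i-\phi_i(z))\,z^j\big)=0\qquad(0\le j<r).
\]
Let $\lambda$ range over the distinct eigenvalues of $z$, with multiplicities $\mu_\lambda$. By \eqref{eq:separate}, all $\chi_a$ with $\chi_a(z)=\lambda$ take the same value $\tau_\lambda$ at $t_i$. The system reads
\[
\sum_\lambda\mu_\lambda\big(\tau_\lambda-\phi_i(\lambda)\big)\lambda^j=0\qquad(0\le j<r).
\]
By the Vandermonde determinant, it holds if and only if $\phi_i(\lambda)=\tau_\lambda$ for all $\lambda$. Interpolation gives a complex solution, so a rational solution exists, and we compute one. The matrix $N_i=t_i-\phi_i(z)$ is strictly upper triangular in the triangularizing basis.

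\medskip\noindent\textbf{Expanding the Product.}
Put $\Phi_{(a,b]}=\big(\prod_{a<i\le b}\phi_i\big)(z)$. To compute it, multiply the polynomials, reduce modulo the characteristic polynomial of $z$, and evaluate the remainder at $z$. This is in $\TC^0$ by Fact~\ref{fact:arith}.

Now substitute $t_i=\phi_i(z)+N_i$ and expand. A product of upper triangular matrices vanishes if at least $r$ of them are strictly upper triangular. Hence, for every $b\le n$,
\[
t_b\cdots t_1=\sum_{l=0}^{r-1}\ \sum_{1\le i_1<\dots<i_l\le b}
\Phi_{(i_l,b]}\,N_{i_l}\,\Phi_{(i_{l-1},i_l-1]}\cdots N_{i_1}\,\Phi_{(0,i_1-1]},
\]
where the term for $l=0$ is $\Phi_{(0,b]}$. There are $O(n^{r-1})$ terms, each with fewer than $2r$ factors, so the sum is computable in $\TC^0$. Lemma~\ref{lem:hint} removes the hint.
\end{proof}

\subsection{Products in Solvable Groups are in $\TC^0$}

The next proof passes to a subgroup of finite index, a standard step in work on word problems \citep{waack1991,konig2015}. Here the group is not fixed in advance, so we also show that the subgroup can be described by a short hint.

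\begin{lemma}\label{lem:group}
For each $r$, the sequences $g_1,\dots,g_n\in\GL_r(\Q)$ that generate a solvable group have a multiplier in $\TC^0$. Those that generate a virtually solvable group have a multiplier in $\NC^1$.
\end{lemma}

\begin{proof}
Let $G$ be the generated group and let $f=f(r)$. Take $T_0\trianglelefteq G$ as in Fact~\ref{fact:malcev}. Its $\Q$-span $R$ is a triangularizable algebra that is invariant under conjugation by $G$. By Cayley--Hamilton, a unital matrix algebra contains the inverse of each of its invertible matrices. Thus $T=G\cap R$ is a normal subgroup that contains $T_0$ and spans $R$. The quotient $H=G/T$ has order at most $f$, and it is solvable if $G$ is. Let $q_i\in H$ be the class of $g_i$.

\medskip\noindent\textbf{The Hint.}
Each $q\in H$ has a representative $c_q$ that is a word of length less than $f$ in the $g_i$, with $c_1=I$. By Schreier's lemma, the elements $c_{q_iq}^{-1}g_ic_q$ generate $T$. Let $R_j$ be the span of the products of at most $j$ of these elements. If $R_{j+1}=R_j$, the chain is constant from then on, so this happens for some $j\le r^2$. The limit is a unital algebra containing the generators of $T$ and hence their inverses, so it equals $R$.

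Therefore $R$ has a basis of at most $r^2$ words, each of length at most $2fr^2$ in the $g_i^{\pm1}$. The hint lists these words, the words $c_q$, and the multiplication table of $H$. It has $O(\log n)$ bits.

\medskip\noindent\textbf{The Computation.}
Evaluate the words in the hint. Find $q_i$ as the unique $q$ with $c_q^{-1}g_i\in R$, which is a linear condition of bounded size. Compute all $\pi_i=q_i\cdots q_1$, with $\pi_0=1$, using Fact~\ref{fact:barrington}. Only finitely many multiplication tables are possible, and in the $\TC^0$ case we try only the solvable ones. The matrices $t_i=c_{\pi_i}^{-1}g_ic_{\pi_{i-1}}$ lie in $T$, and
\[
g_i\cdots g_1=c_{\pi_i}\,t_i\cdots t_1 .
\]
Lemma~\ref{lem:triangular} computes the right side, and Lemma~\ref{lem:hint} removes the hint.
\end{proof}

\subsection{Solvable SSMs are in $\TC^0$}

To handle singular matrices, we compute interval products in order of decreasing rank. Call a matrix $Z$ \emph{stable} if $\rank Z^2=\rank Z$. Equivalently, $\Q^d=\im Z\oplus\ker Z$. The next lemma is a variant of known structural results on matrix semigroups \citep{okninski1998,hrushovski2018,bumpus2020,ait2025}. We prove the form we need in Appendix~\ref{app:rank}.

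\begin{lemma}\label{lem:rank}
Let $X_1,\dots,X_\ell\in\Q^{d\times d}$ have rank $r$, where $\ell,r\ge1$, and put $\Delta=\binom dr$. Suppose $X_\ell\cdots X_1$ is injective on an $r$-dimensional subspace $U$.
\begin{enumerate}
\item Some subsequence of length at most $\Delta$ has a product that maps $U$ onto $\im X_\ell$.
\item The sequence splits into at most $2\Delta$ consecutive runs, each of which is a single matrix or has a stable product of rank $r$.
\end{enumerate}
\end{lemma}

The natural way to apply this lemma is to cut the input greedily into pieces of rank $r$. That process is sequential, because each cut depends on the previous one. Our circuit never carries it out. We use the greedy cuts only to prove that certain searches over tuples of bounded length succeed.

\begin{theorem}[Solvable products]\label{thm:product}
For each $d$, the sequences $A_1,\dots,A_n\in\Q^{d\times d}$ that form a solvable family have a multiplier in $\TC^0$. Those that form a virtually solvable family have a multiplier in $\NC^1$.
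\end{theorem}

\begin{proof}
The final output can be checked as in Lemma~\ref{lem:hint}, so we may assume that $\cA=\{A_1,\dots,A_n\}$ is solvable, or virtually solvable in the second case.

The rank of an interval $(a,b]$ is the rank of $A_{(a,b]}$, and the interval is stable if that matrix is. Passing to a subinterval cannot lower the rank. A \emph{table} stores the correct products of some of the $O(n^2)$ intervals and leaves the others blank. We build tables $\cT_d,\cT_{d-1},\dots,\cT_0$ such that $\cT_r$ contains every interval of rank at least $r$. The last table contains all prefix products.

The intervals of rank $d$ are those in which every matrix is invertible. Such matrices lie in $G_{\Q^d}$, so Lemma~\ref{lem:group} gives $\cT_d$. Now let $r<d$, and suppose we have $\cT_{r+1}$. We extend it in three steps.

\medskip\noindent\textbf{Step 1: Blocks.}
A \emph{block} is an interval of rank $r$ whose rank increases when its first matrix is deleted or when its last matrix is deleted. Add to $\cT_{r+1}$ every extension of one of its intervals by one matrix at either end. The resulting table $\cT'$ contains all blocks and all intervals of rank greater than $r$.

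Consider an interval of rank $r$. Empty intervals have rank $d>r$, so its shortest prefix of rank $r$ and its shortest suffix of rank $r$ are blocks. Removing such prefixes for as long as the remainder has rank $r$, we see that its product has the form
\begin{equation}\label{eq:greedy}
Y\,X_\ell\cdots X_1 .
\end{equation}
Here $X_1,\dots,X_\ell$ are the products of $\ell\ge1$ consecutive blocks, and $Y$ is the product of a possibly empty interval of rank greater than $r$. All these factors are in $\cT'$.

If $r=0$, enter the zero matrix for every interval that contains an interval of $\cT'$ with product zero. This completes $\cT_0$. From now on let $r\ge1$ and $\Delta=\binom dr$.

\medskip\noindent\textbf{Step 2: Stable Intervals.}
Run the following on all intervals $(a,b]$ in parallel. Each search takes its first solution. If a search or check fails, enter nothing for that interval.
\begin{enumerate}
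\item[(i)] Find in $\cT'$ a prefix and a suffix of $(a,b]$ that have rank $r$, with products $X$ and $X'$. Put $V=\im X'$, and let the columns of $F\in\Q^{d\times r}$ be a basis of $V$. Check that $\Q^d=V\oplus\ker X$.
\item[(ii)] For $a\le i\le b$, compute a subspace $V_i$ as follows. If $(a,i]$ is in $\cT'$, put $V_i=A_{(a,i]}V$. Otherwise find in $\cT'$ a suffix of $(a,i]$ of rank $r$, and let $V_i$ be the image of its product.
\item[(iii)] Put $u_a=I$. For each $a<i\le b$, search the products of at most $\Delta+1$ entries of $\cT'$ for a matrix $u_i$ with $u_iV=V_i$. The entries need not come from adjacent intervals.
\item[(iv)] For $a<i\le b$, find $g_i\in\GL_r(\Q)$ such that
\begin{equation}\label{eq:frame}
A_i\,u_{i-1}F=u_iF\,g_i .
\end{equation}
Apply the multiplier of Lemma~\ref{lem:group} to $g_{a+1},\dots,g_b$. Put $F_a=F$ and $F_i=u_iF\,g_i\cdots g_{a+1}$.
\item[(v)] Check that $F_i=A_iF_{i-1}$ for $a<i\le b$. Enter the unique matrix that sends $F$ to $F_b$ and vanishes on $\ker X$.
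\end{enumerate}

Every entry made is correct. Indeed, check (v) gives $A_{(a,b]}F=F_b$, and $A_{(a,b]}$ vanishes on $\ker X$ because $X$ is the product of a prefix. By check (i), these two conditions determine the matrix.

We claim that an entry is made whenever $Z=A_{(a,b]}$ is stable of rank $r$. The prefix and suffix in (i) exist by Step 1. Comparing ranks gives $\ker X=\ker Z$ and $V=\im Z$. Stability then shows that check (i) passes and that $ZV=V$. In particular, every $A_{(a,i]}$ is injective on $V$.

If $(a,i]$ is not in $\cT'$, it has rank exactly $r$, so it has a suffix of rank $r$ in $\cT'$. Both the image of that suffix and $A_{(a,i]}V$ equal $\im A_{(a,i]}$, by dimension. Hence (ii) computes $V_i=A_{(a,i]}V$ in all cases.

The search in (iii) succeeds. If $(a,i]$ is in $\cT'$, its product is a solution. Otherwise, factor $A_{(a,i]}$ as in \eqref{eq:greedy}. By Lemma~\ref{lem:rank}(1), a product of at most $\Delta$ blocks maps $V$ onto $\im X_\ell=X_\ell\cdots X_1V$. Multiplying it on the left by $Y$ gives a solution.

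Both $A_iu_{i-1}F$ and $u_iF$ are bases of $V_i$, so \eqref{eq:frame} has a unique solution, which is invertible. To see that Lemma~\ref{lem:group} applies, consider
\[
s_i=A_{(i,b]}\,u_i\in\langle\cA\rangle .
\]
It satisfies $s_iV=A_{(i,b]}V_i=ZV=V$. Write $s_iF=F\sigma_i$, so that $\sigma_i$ is the matrix of $s_i|_V\in G_V$ in the basis $F$. Multiplying \eqref{eq:frame} on the left by $A_{(i,b]}$ gives $F\sigma_{i-1}=F\sigma_ig_i$. Therefore
\[
g_i=\sigma_i^{-1}\sigma_{i-1}\in G_V .
\]
This holds for whichever $u_i$ the search returned, and the circuit does not need to compute the $\sigma_i$. So the multiplier succeeds. Check (v) then follows from \eqref{eq:frame}, which proves the claim.

\medskip\noindent\textbf{Step 3: All Intervals of Rank $r$.}
For every interval, try all ways of cutting it into at most $2\Delta+1$ consecutive pieces. If all pieces of some cut are in the table after Step 2, enter their product. Call the result $\cT_r$.

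This succeeds on every interval of rank $r$. In its factorization \eqref{eq:greedy}, the product $X_\ell\cdots X_1$ has rank $r$, so Lemma~\ref{lem:rank}(2) applies with $U$ a complement of its kernel. Each resulting run was entered in Step 1 or Step 2, and $Y$ is in $\cT'$.

\medskip\noindent\textbf{Complexity.}
Every search ranges over tuples of indices whose length depends only on $d$, and tests a condition in linear algebra of bounded size. Thus the map from $\cT_{r+1}$ and the input to $\cT_r$ is a $\TC^0$ computation with one round of parallel calls to Lemma~\ref{lem:group}. We compose $d+1$ stages, so all numbers have polynomial length. The whole computation is in $\TC^0$ in the solvable case and in $\NC^1$ in the virtually solvable case.
\end{proof}

\begin{theorem}[Solvable SSM]\label{thm:main}
Let $M$ be an exact or rounded generalized linear SSM in which every layer has a solvable transition family. Then $M$'s convolutional form is computable in $\mathsf{DLOGTIME}$-uniform $\TC^0$. If the families are virtually solvable, it is computable in $\mathsf{DLOGTIME}$-uniform $\NC^1$.
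\end{theorem}

\begin{proof}
Both hypotheses pass to the subfamily that occurs on a given input. Apply Theorem~\ref{thm:product} and Lemma~\ref{lem:reduce}.
\end{proof}

If the maps outside the recurrence are only $\mathsf L$-uniform, the same proof gives $\mathsf L$-uniform circuits. Constant, diagonal and simultaneously diagonalizable families commute, so we recover Theorems 4.2, 4.4 and 4.6 of \citet{merrill2024}. As in that work, a transition given by an expression $W\Lambda_iW^{-1}$ is understood to be multiplied out without intermediate rounding. The next corollary lists transitions that go beyond those theorems.

\begin{corollary}\label{cor:architectures}
Suppose each layer of an SSM has block upper triangular transitions with arbitrary input-dependent blocks above the diagonal. Suppose each diagonal block is assigned one of the following types:
\begin{enumerate}
\item a triangularizable family;
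\item scalar multiples of planar rotations and reflections;
\item real or complex PD matrices of size at most four.
\end{enumerate}
Then the SSM is in $\TC^0$. This remains true if, at any step, any diagonal block or the whole transition may be replaced by an arbitrary matrix of rank at most one.
\end{corollary}

\begin{proof}
The nonzero matrices of the second type form a group with an abelian subgroup of index two. The rest follows from Proposition~\ref{prop:examples} and Theorem~\ref{thm:main}.
\end{proof}

For example, the corollary covers the coupled Orbit-T layers of \citet{rochau2026} when both rotation blocks have size at most two.

\subsection{Discussion}

The consequences for state tracking now extend to all solvable transitions.

\begin{corollary}
If $\TC^0\ne\NC^1$, no exact or rounded SSM with solvable transition families solves an $\NC^1$-hard problem. In particular, none solves the word problem for $S_5$.
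\end{corollary}

The depth of our circuits and the exponent of their size depend on $d$, so the simulation is not meant as a practical algorithm. Polynomially many heads of fixed dimension cause no difficulty, but some bound on the dimension of a head is necessary. If $S$ is the nilpotent shift of size $n+1$ and the $P_i$ are $5\times5$ permutation matrices, then the matrices $S\otimes P_i$ are strictly triangular. Their product $S^n\otimes(P_n\cdots P_1)$ nevertheless solves the word problem for $S_5$.

\section{Non-Solvable SSMs are $\NC^1$-Hard}

We now show that Theorem~\ref{thm:main} covers every family that it could. The first argument applies to all families and uses exact arithmetic. The second applies to orthogonal families and tolerates rounding.

\subsection{Via Reduction Modulo a Prime}

For nonnegative integer $2\times2$ matrices, $\NC^1$-hardness was obtained by reducing modulo $5$ \citep{allender1999,mahajan2012}. It is also known for the word problems of linear groups that are not virtually solvable \citep[see][Appendix A]{konig2015}. Fact~\ref{fact:zassenhaus} lets us apply the first idea to any non-solvable family.

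\begin{theorem}[Non-solvable SSM]\label{thm:hard}
If $\cA\subseteq\Q^{d\times d}$ is not solvable, then $\IMM(\cA_0)$ is $\NC^1$-hard for some finite $\cA_0\subseteq\cA$. Moreover, there is a one-layer exact SSM with transitions in $\cA_0$ whose output is $\NC^1$-hard to compute.
\end{theorem}

\begin{proof}
Choose $V$ with $G_V$ non-solvable. Let $r=\dim V$, and use a basis matrix $F$ of $V$ to view $G_V$ inside $\GL_r(\Q)$. Put $e=e(r)$. The $e$-th derived subgroup of $G_V$ contains some $\gamma\ne I$. An expression for $\gamma$ in iterated commutators involves only finitely many generators. Hence there are $s_1,\dots,s_m\in\langle\cA\rangle$ with $s_jV=V$ whose restrictions generate a group $\Gamma$ with $\gamma\in\Gamma^{(e)}$. Choose a finite $\cA_0\subseteq\cA$ with all $s_j\in\langle\cA_0\rangle$.

Fix a nonzero entry of $\gamma-I$. Choose a prime $p$ that divides neither its numerator nor any denominator in the matrices $(s_j|_V)^{\pm1}$. Reduction modulo $p$ maps $\Gamma$ onto a finite group $H\le\GL_r(\mathbb F_p)$, and the image of $\gamma$ shows that $H^{(e)}\ne1$. By Fact~\ref{fact:zassenhaus}, $H$ is not solvable. Because $H$ is finite, each $q\in H$ is the image of a product of the $s_j$ without inverses. Fix a word $w_q$ over $\cA_0$ for such a product.

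Given $q_1,\dots,q_n\in H$, concatenate $w_{q_1},\dots,w_{q_n}$, using prefix sums of their lengths to place them. Let $s$ be the product of the resulting sequence. From $sF$ we find $\sigma$ with $sF=F\sigma$. We cancel common powers of $p$ in each entry of $\sigma$ and reduce modulo $p$, obtaining $q_n\cdots q_1$. Everything except the computation of $sF$ is in $\TC^0$, so Fact~\ref{fact:barrington} gives hardness.

For the SSM, use a one-hot token for each member of $\cA_0$ and a start token for each column of $F$, padding so that $k\ge d$. A start token writes its column into the state, and its transition is any member of $\cA_0$. Every other token applies its matrix and writes nothing. The output copies the state. Then $r$ parallel runs of this layer return $sF$.
\end{proof}

\subsection{Via Approximation in Compact Groups}

The preceding reduction reads digits that rounding would discard. For orthogonal transitions, we can instead approximate a finite non-solvable group of rotations. The same use of $A_5\le\mathrm{SO}(3)$ appears in work on quantum branching programs \citep{ablayev2002}.

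\begin{fact}[Solovay--Kitaev; see \citealp{kuperberg2023} for this generality]\label{fact:sk}
Suppose a finite set closed under inverses generates a dense subgroup of a compact connected semisimple matrix Lie group. Then every element of the group is within $\varepsilon$ of a word of length $\log^{O(1)}(1/\varepsilon)$.
\end{fact}

\begin{theorem}[Orthogonal SSM]\label{thm:orthogonal}
Let $\cA$ be a non-solvable family of rational orthogonal matrices. There are a finite $\cA_0\subseteq\cA$ and a constant $\delta>0$ such that computing products over $\cA_0$, with error at most $\delta$ in each entry, is $\NC^1$-hard under non-uniform $\TC^0$ reductions.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:examples}(1), $\cA$ generates a non-solvable group. As in the previous proof, Fact~\ref{fact:zassenhaus} shows that some finite $\cA_0\subseteq\cA$ generates a non-solvable group $\Gamma$. Its closure $K$ is a compact Lie group. Let $K^0$ be the identity component.

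We will find a finite non-solvable group $H$ and pairwise disjoint compact sets $K_q\subseteq K$, for $q\in H$, with the following property. For all large $n$ there are words $w_q$ over $\cA_0$, of length polynomial in $n$, whose values satisfy
\begin{equation}\label{eq:decode}
w_{q_n}\cdots w_{q_1}\in K_{q_n\cdots q_1}\qquad\text{for all }q_1,\dots,q_n\in H .
\end{equation}
This suffices. Measure distance by the largest entry, and let $5\delta$ be the least distance between two of the sets. For each $q$, fix a finite set of rational matrices within Hausdorff distance $\delta$ of $K_q$. An approximation to a point of $K_q$ is within $2\delta$ of the finite set for $q$, and at least $3\delta$ from the other finite sets. So we can recover $q$ in $\TC^0$. We hard-wire the words $w_q$ and apply Fact~\ref{fact:barrington}.

\medskip\noindent\textbf{Case 1: $K/K^0$ is not solvable.}
Take $H=K/K^0$, and let the $K_q$ be the components of $K$. The image of $\cA_0$ generates the finite group $H$ as a monoid, so words of constant length satisfy \eqref{eq:decode}.

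\medskip\noindent\textbf{Case 2: $K/K^0$ is solvable.}
Then $K^0$ is not abelian. Let $\rho$ be its adjoint representation, which is orthogonal for the Frobenius inner product. In operator norm, $\|\rho(g)-\rho(g')\|\le2\|g-g'\|$. The group $\rho(K^0)$ is nontrivial, compact, connected and semisimple. It therefore contains a copy of $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$, and hence a copy $H$ of $A_5$ or of its double cover. Let $3\theta$ be the least operator-norm distance between distinct elements of $H$, and put
\[
K_q=\{g\in K^0:\|\rho(g)-q\|\le\theta\}.
\]

The group $\Gamma\cap K^0$ is dense in $K^0$. It is finitely generated, since it has finite index in $\Gamma$. Put $\varepsilon=n^{-2}$. By Fact~\ref{fact:sk}, each $q\in H$ has a word $v_q$ over $\cA_0^{\pm1}$, of length at most $m=\log^{O(1)}n$, with $v_q\in K^0$ and $\|\rho(v_q)-q\|\le\varepsilon$.

It remains to remove the inverses. For $A\in\cA_0$, the pigeonhole principle applied to the powers of $A$ gives $1\le j\le(m/\varepsilon)^{O(1)}$ with $\|A^j-I\|\le\varepsilon/m$. Replace each $A^{-1}$ in $v_q$ by $A^{j-1}$. Errors in products of orthogonal matrices at most add, so the new word $w_q$ is within $\varepsilon$ of $v_q$. It has polynomial length. For large $n$ it still lies in $K^0$, and $\|\rho(w_q)-q\|\le3\varepsilon$. The error in a product of $n$ such words is at most $3/n\le\theta$, which gives \eqref{eq:decode}.
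\end{proof}

Perturbing each of $N$ orthogonal factors by $\eta$ in operator norm changes their product by at most $(1+\eta)^N-1$. Hence the hardness persists when the transitions and their product are rounded to $c\log N$ bits, for a large enough constant $c$. The one-layer construction of Theorem~\ref{thm:hard}, with $F=I$, transfers it to log-precision SSMs.

\subsection{Discussion}

Theorems~\ref{thm:product}, \ref{thm:main} and \ref{thm:hard} together give the classification.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Assume $\TC^0\ne\NC^1$. For every $\cA\subseteq\Q^{d\times d}$, the following are equivalent:
\begin{enumerate}
\item $\cA$ is solvable;
\item $\IMM(\cA)$ is in $\TC^0$;
\item every exact SSM with transitions in $\cA$ is computable in $\TC^0$.
\end{enumerate}
Unconditionally, $\IMM(\cA)$ is $\NC^1$-complete whenever $\cA$ is virtually solvable but not solvable.
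\end{corollary}

For instance, products of PD matrices are in $\TC^0$ up to size four and are $\NC^1$-complete from size five on. Exact DeltaNet is hard already in dimension two, with two keys and positive eigenvalues (Example~\ref{ex:delta}). This is consistent with the limitations of positive eigenvalues found by \citet{grazzi2025}, which concern finite precision.

Theorem~\ref{thm:orthogonal} does not extend to all non-solvable families. Scaling a finite family by a small constant preserves non-solvability but makes all long products nearly zero. Thus leaving the solvable families is necessary for hard state tracking in both of our arithmetic models, while a useful low-precision architecture must also keep the relevant information from decaying.

\section{Conclusion}

The $\TC^0$ simulation of constant and diagonal SSMs extends to every solvable transition family, with $\mathsf{DLOGTIME}$ uniformity and with exact arithmetic. Unless $\TC^0=\NC^1$, the exact simulation extends to no other family. Making transitions dense, non-commuting or selectively singular therefore does not by itself take an SSM outside $\TC^0$. The products of its transitions must generate a non-solvable group on some subspace of states. It remains open which non-solvable families, beyond the orthogonal ones, stay hard at log precision, and whether training finds the computations that they allow.

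\appendix

\section{Products of Matrices of Equal Rank}\label{app:rank}

Both parts of Lemma~\ref{lem:rank} rest on a standard dimension count from exterior algebra.

\begin{lemma}\label{lem:skew}
Let $M_1,\dots,M_m\in\Q^{d\times d}$ have rank $r$, and let $W_1,\dots,W_m$ be $r$-dimensional subspaces. Suppose $M_j$ is injective on $W_j$ for every $j$. Suppose also that $M_j$ is not injective on $W_l$, either for all pairs with $l<j$ or for all pairs with $l>j$. Then $m\le\binom dr$.
\end{lemma}

\begin{proof}
Choose $E_j\in\Q^{r\times d}$ with the same kernel as $M_j$, and a basis matrix $F_l\in\Q^{d\times r}$ of $W_l$. Then $M_j$ is injective on $W_l$ if and only if $\det(E_jF_l)\ne0$. The $m\times m$ matrix of these determinants is triangular with nonzero diagonal, so it has rank $m$. By the Cauchy--Binet formula, it is the product of an $m\times\binom dr$ matrix and a $\binom dr\times m$ matrix.
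\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
(1) The full product maps $U$ onto $\im X_\ell$. Let $M_1,\dots,M_m$ be a shortest subsequence with this property, and put $W_j=M_{j-1}\cdots M_1U$. Each $W_j$ has dimension $r$, and $M_j$ is injective on it. If $M_j$ were injective on $W_l$ for some $l<j$, then $M_jW_l=\im M_j=M_jW_j$. We could then delete $M_l,\dots,M_{j-1}$, contradicting minimality. Lemma~\ref{lem:skew} gives $m\le\Delta$.

(2) Put $U_t=X_t\cdots X_1U$, so that $U_0=U$ and $U_t=\im X_t$ for $t\ge1$. Let $a_1=1$. While $a_j\le\ell$, let $b_j$ be the largest $t\le\ell$ such that $X_{a_j}$ is injective on $U_t$, and put $a_{j+1}=b_j+2$. The index $t=a_j-1$ qualifies, so $b_j\ge a_j-1$ and the $a_j$ increase.

The matrix $X_{a_j}$ is injective on $U_{a_j-1}$. It is not injective on $U_{a_l-1}$ when $l>j$ and $a_l\le\ell$, because $a_l-1>b_j$. By Lemma~\ref{lem:skew}, at most $\Delta$ of the $a_j$ are at most $\ell$.

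For each such $j$, take the run $X_{a_j},\dots,X_{b_j}$ if $b_j\ge a_j$, and then the single matrix $X_{b_j+1}$ if $b_j<\ell$. These runs partition the sequence, and there are at most $2\Delta$ of them. The product $Z=X_{b_j}\cdots X_{a_j}$ of a run of the first kind has image $U_{b_j}$. Its first factor $X_{a_j}$ maps $U_{b_j}$ onto $U_{a_j}$, and the remaining factors map $U_{a_j}$ onto $U_{b_j}$. Hence $Z$ maps its image onto itself, so it is stable of rank $r$.
\end{proof}

\section{Solvable Parameterizations}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix a nonzero subspace $V$.

(1) The generated group is $G_{\Q^d}$, and $G_V$ is a quotient of one of its subgroups.

(2) All products preserve a complete flag in $\CC^d$. Those with $sV=V$ preserve the intersection of this flag with $V\otimes\CC$, which is a complete flag after repetitions are removed. So $G_V$ is a triangularizable group, and hence solvable.

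(3) Adding scalar multiples replaces $G_V$ by a subgroup of $\Q^\times G_V$, which is solvable. If $\dim V\ge2$, a product with $sV=V$ has no factor of rank at most one, so adding such matrices leaves $G_V$ unchanged. If $\dim V=1$, then $G_V$ is abelian.

(4) By induction it suffices to treat two blocks. Let $W$ be the invariant subspace of the first block. A product with $sV=V$ acts bijectively on $V\cap W$ and on $V/(V\cap W)\cong(V+W)/W$. This gives a homomorphism
\[
G_V\to G_{V\cap W}\times G_{(V+W)/W},
\]
where the groups on the right belong to the two diagonal families and are solvable. An element of the kernel acts trivially on a subspace of $V$ and on the quotient, so the kernel is abelian. Hence $G_V$ is solvable.

(5) Products of PD matrices are PD. Let $\Omega$ be the set of real or complex coordinates that do not vanish identically on $V$. If $sV=V$, then each row of $s$ indexed by $\Omega$ has a nonzero entry in a column indexed by $\Omega$. Each of these $|\Omega|$ columns has at most one nonzero entry. It follows that $s$ preserves the coordinate subspace of $\Omega$, which contains $V$, and acts on it as an invertible monomial matrix. Thus $G_V$ is a quotient of a subgroup of the monomial group on $\Omega$. That group has an abelian normal subgroup with quotient $S_{|\Omega|}$. It is therefore virtually solvable, and it is solvable if $d\le4$. If $d\ge5$, the permutation matrices place a copy of $S_5$ in the group of the whole space.
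\end{proof}

\end{document}
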